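\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Length-free Concentration Bounds on Hankel Matrices\\ for Spectral Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral algorithms infer a weighted automaton from the empirical Hankel matrix $H_S$ of $N$ strings drawn from a distribution $p$, and their guarantees depend on the spectral distance between $H_S$ and its mean $H_p$. Denis, Gybels and Habrard bounded this distance by $O(\sqrt{L/N})$, where $L$ is one plus the mean length of the strings. General matrix inequalities allow $L$ to be replaced by its logarithm. We show that length matters only through repetitions. We prove the bound $O(\sqrt{\Lambda_p/N})$, where $\Lambda_p\le 2+\ln L$ involves only the powers $z^n$ that occur both in a frequent prefix and in a frequent suffix. For power-free strings, and for probabilistic automata whose emission probabilities stay away from $1$, the rate is $O(1/\sqrt N)$ whatever the lengths, the alphabet and the number of states. A matching lower bound holds for all estimators: on every factor-closed language whose largest power has exponent $\kappa$, the minimax rate is $\min\{1,\sqrt{\ln(\kappa+1)/N}\}$. The upper bound extends to the smoothed prefix and factor matrices.
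\end{abstract}

\section{Introduction}

Distributions over strings of variable length arise in the modelling of text, speech and biological sequences, and weighted automata are a standard way to represent them. The spectral methods introduced in \cite{HKZ09,BDR09} learn such an automaton from the singular vectors of the empirical Hankel matrix $H_S$, whose entry $(u,v)$ is the frequency of $uv$ in a sample $S$ of size $N$. The statistical part of their analysis is a bound on the spectral norm $\|H_S-H_p\|$, where $p$ is the target distribution.

Denis, Gybels and Habrard \cite{DGH} showed that this norm can be bounded independently of the number of rows and columns. Their main theorem states that, for rational $p$,
\begin{equation}\label{eq:dgh}
\Pr\Big[\|H_S-H_p\|>\sqrt{2S_p^{(2)}t/N}+2t/(3N)\Big]\le \frac{2t}{e^t-t-1},
\end{equation}
where $S_p^{(2)}$ is one plus the mean length of a string. The dimension has disappeared, but the length has taken its place.

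General concentration inequalities remove only part of this dependence. The intrinsic dimension inequalities of \cite{HKZ11,Minsker,MR26} contain the logarithm of the trace of the variance. With an exact computation of the variance they give the order $\sqrt{\ln(2S_p^{(2)})/N}$, as we recall in Section~\ref{s:bounds}. Variance computations of this kind appear in the work of Balle and Mohri \cite{BM} on Rademacher complexities. Over a one-letter alphabet a logarithm is really present: an $n\times n$ Gaussian Hankel matrix has norm of order $\sqrt{n\ln n}$ \cite{Meckes}, and Nishry and Paquette \cite{NP} give refined one-letter bounds for unequal variances. Dimensional logarithms can be removed for matrices with independent entries \cite{LHY}, which Hankel matrices are not. The inequalities of \cite{BBH} allow dependent entries, but their error term depends on the dimension.

Our first contribution is a bound in which the length does not appear. For every distribution $p$, rational or not, we prove (Theorem~\ref{th:main}) that
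\[
\Pr\Big[\|H_S-H_p\|>C\sqrt{\Lambda_p/N}+\sqrt{2t/N}\Big]\le e^{-t},
\]
where $C$ is a universal constant and
\begin{equation}\label{eq:Lambda}
\Lambda_p=1+\sup_{u,v\in\Sigma^*,\ z\ne\epsilon,\ n\ge1}\ \sqrt{\min\{p(uz^n\Sigma^*),\,p(\Sigma^*z^nv)\}}\ \ln n .
\end{equation}
This parameter never exceeds $2+\ln S_p^{(2)}$, and it stays bounded on large classes of targets with arbitrarily long strings. For example, take the one-state automaton that emits two letters with equal probabilities and stops with probability $1/L$. Inequality~\eqref{eq:dgh} gives the order $\sqrt{L/N}$ and the intrinsic dimension inequalities give $\sqrt{\ln L/N}$. Here $\Lambda_p\le2$, and we obtain the true order $1/\sqrt N$. Similar bounds follow for the smoothed prefix and factor matrices of \cite{DGH}.

Our second contribution is a matching lower bound, valid for every estimator. It determines the minimax rate on each factor-closed language (Theorem~\ref{th:lower}). In particular, $H_S$ converges uniformly over the distributions on such a language if and only if the powers in the language have bounded exponent.

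Section~\ref{s:prelim} sets the notation and gives estimates of $\Lambda_p$. Section~\ref{s:bounds} proves an inequality for Gaussian sums of matches in a text, which is the main tool, and derives the concentration bounds from it. Section~\ref{s:tight} studies their tightness, and Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

\subsection{Matrix Norms and Gaussian Series}

We write $\|\cdot\|$ for the spectral norm. It does not increase when rows or columns are deleted. The \emph{dilation} of $A$ is the symmetric matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, whose largest eigenvalue is $\|A\|$. A \emph{partial permutation} is a $0/1$ matrix with at most one $1$ in each row and each column. Its norm is at most $1$, and we identify it with the set of its nonzero entries.

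The letters $g,g',\tilde g$, with indices, denote independent standard Gaussian variables. Let $X=\sum_ic_ig_iB_i$ be a finite sum in which the $B_i$ are partial permutations. The matrix $\E XX^T$ is diagonal, and we define the row and column variances
\[
\row(X)=\|\E XX^T\|=\max_x\sum_{i:\ B_i\text{ uses row }x}c_i^2,\qquad \col(X)=\row(X^T).
\]
Let $X'=\sum_ic_ig_i'B_i$. We shall use the classical decoupling inequality
\begin{equation}\label{eq:dec}
\E\|X\|^2\le \row(X)+2\,\E\|XX'^T\| .
\end{equation}
To check it, put $Y_\pm=(X\pm X')/\sqrt2$. The pair $(Y_+,Y_-)$ has the law of $(X,X')$, and $XX^T-X'X'^T=Y_+Y_-^T+Y_-Y_+^T$. Jensen's inequality then gives $\E\|XX^T-\E XX^T\|\le2\E\|XX'^T\|$.

We also need the moment form of Bernstein's inequality \cite[Chapter 2]{BLM}: for $\mu_\beta\ge0$ and every integer $q\ge1$,
\begin{equation}\label{eq:bern}
\Big(\E\Big(\sum_\beta\mu_\beta g_\beta g'_\beta\Big)^{2q}\Big)^{1/2q}\le C\Big(q\sum_\beta\mu_\beta^2\Big)^{1/2}+Cq\max_\beta\mu_\beta .
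\end{equation}

\subsection{Stochastic Languages and Hankel Matrices}

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. A \emph{stochastic language} is a probability distribution $p$ on $\Sigma^*$. If $\xi$ has law $p$, we set
\[
\overline p(u)=p(u\Sigma^*),\qquad \underline p(v)=p(\Sigma^*v),\qquad S_p^{(2)}=\sum_{u,v}p(uv)=1+\E|\xi| .
\]
For a string $w$, let $H_w[u,v]=\mathbf 1_{uv=w}$. This is a partial permutation indexed by $\Sigma^*\times\Sigma^*$, whose entries are the \emph{cuts} of $w$. For an i.i.d.\ sample $S=(\xi_1,\dots,\xi_N)$ with empirical distribution $p_S$, let
\[
H_p=\sum_wp(w)H_w,\qquad H_S=\sum_wp_S(w)H_w .
\]
Both sums converge in norm. A superscript $U,V$ indicates the restriction to the rows in $U$ and the columns in $V$.

\subsection{Repetitions}

For an integer $k\ge2$, a string is \emph{$k$-free} if it has no factor $z^k$ with $z\ne\epsilon$. The only fact we need from combinatorics on words is the following standard one.

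\begin{lemma}\label{l:overlap}
Let $y$ be $k$-free. In any string, at most $k$ occurrences of $y$ start in a given set of $|y|+1$ consecutive positions. The same holds for occurrences ending in such a set.
\end{lemma}
\begin{proof}
Among $k+1$ such occurrences, two would be at a distance $d$ with $1\le d\le|y|/k$. Then $y$ would have period $d$ and would begin with a $k$-th power.
\end{proof}

The parameter $\Lambda_p$ of \eqref{eq:Lambda} is unchanged when all strings are reversed. For the prefix and factor matrices we use the larger parameter
\[
\Lambda_p^*=1+\sup_{z\neq\epsilon,\ n\ge1}\sqrt{p(\Sigma^*z^n\Sigma^*)}\,\ln n .
\]

\begin{proposition}\label{p:Lambda}
Let $p$ be a stochastic language.
\begin{enumerate}
\item $\Lambda_p\le\Lambda_p^*\le2+\ln S_p^{(2)}$.
\item If $p$ is supported on $(\kappa+1)$-free strings, then $\Lambda_p^*\le1+\ln\kappa$.
\item If $\overline p(ux)\le\overline p(u)/2$ for all $u\in\Sigma^*$ and $x\in\Sigma^m$, then $\Lambda_p\le2+\ln m$.
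\end{enumerate}
\end{proposition}
\begin{proof}
The second item is immediate. If $0<a\le1\le\rho$ and $a\le\rho/n$, then
\[
\sqrt a\ln n\le\ln\rho+\sqrt a\ln(1/a)\le\ln\rho+1 .
\]
For the first item, apply this with $p(\Sigma^*z^n\Sigma^*)\le\Pr[|\xi|\ge n]\le S_p^{(2)}/n$. For the third, apply it with $\overline p(uz^n)\le2^{-\lfloor n/m\rfloor}\le m/n$.
\end{proof}

The third item holds with $m=\lceil1/\gamma\rceil$ when $p$ is generated by a probabilistic automaton in which no state emits a given letter with probability above $1-\gamma$.

\section{Concentration Bounds for Hankel Matrices}\label{s:bounds}

We first record what general inequalities provide. Consider $N$ i.i.d.\ copies of a centred symmetric matrix $X$ such that $\|X\|\le b$, $\|\E X^2\|\le\sigma^2$ and $\mathrm{tr}\,\E X^2\le\sigma^2d$. By \cite{HKZ11}, the largest eigenvalue of their average exceeds $\sqrt{2\sigma^2t/N}+bt/(3N)$ with probability at most $dt/(e^t-t-1)$. For $Z=H_\xi-H_p$ we have
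\[
\E ZZ^T\preceq\E H_\xi H_\xi^T=\mathrm{diag}(\overline p),\qquad \E Z^TZ\preceq\mathrm{diag}(\underline p).
\]
Hence $b=2$, $\sigma^2=1$ and $d=2S_p^{(2)}$ are admissible for the dilation of every finite submatrix of $Z$. Passing to the limit,
\begin{equation}\label{eq:baseline}
\Pr\Big[\|H_S-H_p\|>\sqrt{2t/N}+2t/(3N)\Big]\le\frac{2S_p^{(2)}t}{e^t-t-1}.
\end{equation}
This bound is informative only when $t$ is at least of order $\ln S_p^{(2)}$. To go further, we use the fact that moving a cut of $w$ makes the row and the column read the same letters. Section~\ref{s:matches} isolates this structure. Section~\ref{s:standard} treats the standard Hankel matrix, and Section~\ref{s:variants} its prefix and factor variants.

\subsection{Gaussian Sums of Matches in a Text}\label{s:matches}

Fix a finite string $T$, the \emph{text}. Its positions $0,\dots,|T|$ are the boundaries of its letters, and they index the rows and columns of all matrices in this subsection. A \emph{match} is a partial permutation
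\[
M=\{(a+h,b+h):0\le h\le\ell\}
\]
such that the same string is read in $T$ from $a$ to $a+\ell$ and from $b$ to $b+\ell$. This string is the \emph{label} of $M$. The rows of $M$ form an interval, and so do its columns. The zero matrix also counts as a match, with empty label. A set of consecutive entries of a match is a match, which we call a \emph{submatch}. If $M$ and $\tilde M$ are matches, so are $M^T$ and $M\tilde M^T$. The latter is obtained by intersecting the two column intervals, so its label is a factor of both labels.

The first lemma shows that, for $k$-free labels, one diagonal entry can replace the trace in the moment method. The cost does not depend on $|T|$.

\begin{lemma}\label{l:local}
Let $M_1,\dots,M_n$ be matches with $k$-free labels. Let $\theta_1,\dots,\theta_n$ be real random variables whose mixed moments $\E[\theta_{m_1}\cdots\theta_{m_r}]$ are all finite and nonnegative. Let $D$ be the dilation of $A=\sum_m\theta_mM_m$. For every integer $q\ge\ln(nk)$,
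\[
\E\|A\|\le C\max_x\big(\E D^{2q}[x,x]\big)^{1/2q}.
\]
\end{lemma}
\begin{proof}
Discard the zero matches. If the label of $M_m$ has length $\ell$, put $r_m=\lceil\ell/2\rceil$. Split $M_m$ into a right half, where $h\ge r_m$, and a left half, where $h<r_m$. Each half has at most $r_m+1$ entries. For an entry of the right half, the row and the column are preceded in $T$ by the same string of length $r_m$, which is a factor of the label. For an entry of the left half, they are followed by such a common string. We bound the sum of the right halves. The left halves are treated in the same way after reversing $T$.

Number the matches so that $r_1\ge\dots\ge r_n$. Let $G_m$ be the bipartite multigraph between rows and columns that has an edge of colour $m'$ for each entry of the right half of $M_{m'}$, $m'\le m$. Isolated vertices are ignored. The edges of each colour are ordered by $h$, so there is a first and a last one. Let $D_m$ be the adjacency matrix of $G_m$ with weight $\theta_{m'}$ on colour $m'$, and let $D_0=0$. We have to bound $\E\|D_n\|$.

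\emph{1. A connected component of $G_m$ has at most $k$ edges of colour $m$.} Since $r_{m'}\ge r_m$ for $m'\le m$, all vertices of the component are preceded by the same string $y$ of length $r_m$. If the component has an edge of colour $m$, then $y$ is $k$-free. The rows of its edges of colour $m$ are ends of occurrences of $y$, and they lie among $r_m+1$ consecutive positions. Lemma~\ref{l:overlap} proves the claim.

\emph{2. Up to translation, $G_m$ has at most $3m$ components.} Call a component \emph{terminal} if it contains the last edge of some colour, or a vertex $x$ such that the vertex $x+1$ on the same side belongs to the first edge of some colour. There are at most $3m$ terminal components. Let $\Gamma$ be any other component. Translating an edge of $\Gamma$ by $1$ gives an edge of the same colour. Conversely, an edge at $x+1$, with $x\in\Gamma$, is not a first edge, so it is the translate of an edge at $x$. Thus $\Gamma+1$ is a component with the same coloured structure as $\Gamma$. As $T$ is finite, repeated translation leads to a terminal component.

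\emph{3. Adding one colour.} Let $Z_m$ be the set of rows of the edges of colour $m$ that lie in terminal components of $G_m$. This set is deterministic, and $|Z_m|\le3nk$. By step 2, the eigenvalue $\lambda=\|D_m\|$ of $D_m$ has a unit eigenvector $f$ supported on a terminal component. Write $f=f_0+f_1$, where $f_0$ is the restriction of $f$ to $Z_m$, and put $\alpha=\|f_0\|^2$. The vector $f_1$ vanishes on the row of every edge of colour $m$. Also $f_0^TD_mf_0=0$, because $Z_m$ contains only rows. Therefore
\[
\|D_{m-1}\|\ge f_1^TD_{m-1}f_1=f_1^TD_mf_1=\lambda(1-2\alpha),
\]
and so $\|D_{m-1}\|^{2q}\ge\lambda^{2q}(1-4q\alpha)$. The spectral theorem gives $\lambda^{2q}f(x)^2\le D_m^{2q}[x,x]$ for every $x$. Hence
\[
\|D_m\|^{2q}-\|D_{m-1}\|^{2q}\le4q\sum_{x\in Z_m}D_m^{2q}[x,x].
\]

The expectation $\E D_m^{2q}[x,x]$ is a sum of mixed moments indexed by coloured closed walks, and each of these walks also contributes to $\E D^{2q}[x,x]$. The moments are nonnegative, so $\E D_m^{2q}[x,x]\le\E D^{2q}[x,x]$. Summing over $m$ gives
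\[
\E\|D_n\|^{2q}\le12qn^2k\,\max_x\E D^{2q}[x,x].
\]
Finally, $(12qn^2k)^{1/2q}\le C$ because $q\ge\ln(nk)$.
\end{proof}

\begin{lemma}\label{l:few}
Under the assumptions of Lemma~\ref{l:local},
\begin{equation}\label{eq:scalar}
\E\|A\|\le C\Big(\E\Big(\sum_m\theta_m\Big)^{2q}\Big)^{1/2q}.
\end{equation}
If $\theta_m=c_mg_m$ and $\sigma^2=\max\{\row(A),\col(A)\}$, then
\begin{equation}\label{eq:few}
\E\|A\|\le C\sigma\sqrt{\ln(nk)} .
\end{equation}
\end{lemma}
\begin{proof}
A sequence of $2q$ colours determines at most one walk from $x$, which gives \eqref{eq:scalar}. In the Gaussian case, Wick's formula expands $\E D^{2q}[x,x]$ over the pairings of the $2q$ steps, of which there are at most $(2q)^q$. Fix a pairing and build the walk step by step. At the first step of a pair, the sum of $c_m^2$ over the colours available at the current vertex is at most $\sigma^2$. At the second step the colour is forced. Thus $\E D^{2q}[x,x]\le(2q\sigma^2)^q$, and we take $q=\lceil\ln(nk)\rceil$.
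\end{proof}

We now remove the dependence on $n$. A \emph{$k$-series} is a finite sum $X=\sum_ic_ig_iM_i$ in which the $M_i$ are matches with $k$-free labels and each entry belongs to $M_i$ for at most $k$ indices $i$. Its \emph{mass} is $\mu(X)=\sum_ic_i^2$. Let $K$ be the least number such that
\begin{equation}\label{eq:K}
\E\|X\|\le K\sqrt{\mu(X)\ln k}
\end{equation}
for all $k\ge2$ and all $k$-series on the text $T$. The Frobenius norm gives $\E\|X\|^2\le(|T|+1)\mu(X)$, so $K$ is finite. We shall prove that $K\le C\sqrt{1+K}$.

Let $\tau\ge16\log_2k$ be an integer. A $k$-series is \emph{$\tau$-light} if $\mu(X)\le1$ and $c_i^2\le2^{-\tau}$ for all $i$. Its indices with $c_i\neq0$ then fall into the groups
\[
I_t=\{i:2^{-t-1}<c_i^2\le2^{-t}\},\qquad t\ge\tau,
\]
and we have $|I_t|\le2^{t+1}$ and $k^2\le2^{t/8}$. Such a series is \emph{sparse} if, for every $t$, each column is used by $M_i$ for at most $d_t=64\cdot2^{3t/8}$ indices $i\in I_t$.

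\begin{lemma}\label{l:split}
Every $\tau$-light $k$-series $X=\sum_ic_ig_iM_i$ can be written $X=R+Q+F$ with
\[
R=\sum_ic_ig_iR_i,\qquad Q=\sum_ic_ig_iQ_i,\qquad \E\|F\|\le C2^{-\tau/20},
\]
where $R_i$ and $Q_i$ are deterministic submatches of $M_i$, and $R$ and $Q^T$ are sparse.
\end{lemma}
\begin{proof}
Fix $t$. List in nondecreasing order, with multiplicity, the endpoints of the row and column intervals of the nonzero $M_i$, $i\in I_t$. The list has at most $2^{t+3}$ terms. Mark the position of each term whose rank is a multiple of $\lceil2^{7t/8}\rceil$. There are at most $8\cdot2^{t/8}$ marks, and an interval without a mark contains at most $2^{7t/8}$ terms of the list.

For $i\in I_t$, let $R_i$ be the submatch whose rows go from the first to the last marked row of $M_i$, inclusive. It is zero if no row of $M_i$ is marked. Define $Q_i$ in the same way from the columns.

We count the indices $i\in I_t$ for which $R_i$ uses a given column. There are at most $64\cdot2^{t/4}$ choices for the row interval of $R_i$. This interval determines the label, which is $k$-free. By Lemma~\ref{l:overlap}, there are then at most $k$ choices for the column interval. The resulting match is contained in $M_i$ for at most $k$ indices. The count is thus at most $64\cdot2^{t/4}k^2\le d_t$. So $R$ is sparse, and by symmetry $Q^T$ is sparse.

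The matrix $M_i-R_i-Q_i$ is the difference between $M_i\setminus(R_i\cup Q_i)$, a disjoint union of at most three matches, and the match $R_i\cap Q_i$. A row of $M_i\setminus R_i$ lies in the same maximal unmarked interval as an endpoint of the row interval of $M_i$. A given row is therefore used by at most $2^{7t/8}$ of the sets $M_i\setminus(R_i\cup Q_i)$, and the same holds for a given column. A given row or column is used by at most $d_t$ of the matches $R_i\cap Q_i$. The contribution of $I_t$ to $F$ is thus a sum of four $k$-series, each with at most $2^{t+1}$ terms and with both variances at most $64\cdot2^{-t/8}$. By \eqref{eq:few},
\[
\E\|F\|\le C\sum_{t\ge\tau}\sqrt t\,2^{-t/16}\le C2^{-\tau/20}.\qedhere
\]
\end{proof}

Since matches are stable under products, the product of two sparse series can be estimated by \eqref{eq:K} itself.

\begin{lemma}\label{l:product}
Let $R=\sum_ic_ig_iR_i$ and $\tilde R=\sum_j\tilde c_j\tilde g_j\tilde R_j$ be independent sparse $\tau$-light $k$-series. Then
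\[
\E\|R\tilde R^T\|\le CK2^{-\tau/20}.
\]
\end{lemma}
\begin{proof}
If $R_i\tilde R_j^T\ne0$, the two column intervals meet. Then either $\tilde R_j$ uses the first column of $R_i$, or $R_i$ uses the first column of $\tilde R_j$. We bound the contribution of an arbitrary deterministic set of pairs $(i,j)$ of the first kind. The remaining pairs are handled by transposing and exchanging the two series.

Restrict $j$ to a group $\tilde I_t$ of $\tilde R$. By sparsity, each $i$ is paired with at most $d_t$ such indices, say $j_1(i),j_2(i),\dots$ These pairs contribute $\sum_{h\le d_t}Y_h$, where
\[
Y_h=\sum_i\big(c_i\,\tilde c_{j_h(i)}\,\tilde g_{j_h(i)}\big)\,g_i\,R_i\tilde R_{j_h(i)}^T
\]
and $i$ ranges over the indices for which $j_h(i)$ is defined.

The matrices in this sum are matches with $k$-free labels. If $(x,x')$ is an entry of $R_i\tilde R_j^T$, there is a column $y$ such that $(x,y)\in R_i$ and $(x',y)\in\tilde R_j$. Given $(x,x')$, there are at most $2^{t+1}$ choices for $j$. Each choice determines $y$ and leaves at most $k$ choices for $i$. Conditionally on $\tilde g$, the sum $Y_h$ is therefore a $(2^{t+1}k)$-series. The expectation of its mass is at most $2^{-t}$. By \eqref{eq:K} and Jensen's inequality, $\E\|Y_h\|\le CK\sqrt t\,2^{-t/2}$. The sum over $h$ and $t$ is at most $CK\sum_{t\ge\tau}\sqrt t\,2^{-t/8}\le CK2^{-\tau/20}$.
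\end{proof}

\begin{theorem}\label{th:matches}
For every text, every $k\ge2$ and every $k$-series $X$,
\[
\E\|X\|\le C\sqrt{\mu(X)\ln k}.
\]
\end{theorem}
\begin{proof}
Assume that $\mu(X)=1$ and let $\tau=\lceil16\log_2k\rceil$. At most $2^\tau\le2k^{16}$ terms have $c_i^2>2^{-\tau}$. By \eqref{eq:few}, their sum has expected norm at most $C\sqrt{\ln k}$. The other terms form a $\tau$-light series, which we split as $R+Q+F$ by Lemma~\ref{l:split}. Inequality~\eqref{eq:dec} and Lemma~\ref{l:product}, applied to $R$ and to $Q^T$, bound both $\E\|R\|^2$ and $\E\|Q\|^2$ by $1+CK$. Hence
\[
\E\|X\|\le C\sqrt{\ln k}+2\sqrt{1+CK}+C .
\]
Dividing by $\sqrt{\ln k}$ and taking the supremum gives $K\le C\sqrt{1+K}$. Since $K$ is finite, it is bounded by a universal constant.
\end{proof}

From now on we use Lemma~\ref{l:product} with $K\le C$.

\subsection{Bound for the Hankel Matrix $H_p^{U,V}$}\label{s:standard}

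Let $p$ be a stochastic language with $\Lambda_p<\infty$. Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs, independent of $S$. We first deal with the rare suffixes, which few strings of the sample share.

\begin{lemma}\label{l:rare}
Let $V=\{v:\underline p(v)<1/N\}$. For every $U\subseteq\Sigma^*$, we have $\E\|\sum_n\zeta_nH_{\xi_n}^{U,V}\|^2\le2N$.
\end{lemma}
\begin{proof}
The squared norm is at most $\sum_{n,n'}\|H_{\xi_n}^{U,V}(H_{\xi_{n'}}^{U,V})^T\|$. Each term is at most $1$, and it vanishes unless $\xi_n$ and $\xi_{n'}$ have a common suffix in $V$. In that case $\xi_{n'}$ ends with the shortest suffix of $\xi_n$ that lies in $V$. For $n'\ne n$, this has conditional probability at most $1/N$ given $\xi_n$.
\end{proof}

The frequent prefixes and suffixes are sorted into levels. For $i,j\ge0$, let
\begin{align*}
U_i&=\{u:\ \overline p(u)\ge1/N,\ \ 2^{-i-1}<\overline p(u)\le2^{-i}\},\\
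V_j&=\{v:\ \underline p(v)\ge1/N,\ \ 2^{-j-1}<\underline p(v)\le2^{-j}\}.
\end{align*}
Only the levels with $2^i\le N$ and $2^j\le N$ can be nonempty, and only those are considered below. Each level is finite, because $\Pr[|\xi|\ge\ell]$ tends to $0$ as $\ell$ grows.

An element of $U_i$ cannot have two extensions in $U_i$ that are incomparable in the prefix order, since its prefix probability would then exceed $2^{-i}$. As $\overline p$ is monotone, $U_i$ is a disjoint union of \emph{chains} $\{u_0x:x\text{ is a prefix of }s\}$, one for each minimal element $u_0$ of $U_i$. A string has prefixes in at most one chain of $U_i$. In the same way, $V_j$ is a disjoint union of chains $\{xv_0:x\text{ is a suffix of }s\}$, and a string has suffixes in at most one of them.

For a chain $\beta$ of $V_j$, let $W_\beta=\Sigma^*v_0$ be the set of strings that have a suffix in $\beta$. For fixed $j$ these sets are disjoint, and $2^{-j-1}<p(W_\beta)\le2^{-j}$. So $V_j$ has at most $2^{j+1}$ chains. Let $\nu_j=\max_\beta p_S(W_\beta)$, with $\nu_j=0$ if $V_j$ is empty.

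\begin{lemma}\label{l:nu}
$\E\nu_j\le(j+3)2^{-j}$.
\end{lemma}
\begin{proof}
The binomial variable $Np_S(W_\beta)$ satisfies $\E\exp(Np_S(W_\beta))\le\exp((e-1)N2^{-j})$. By Jensen's inequality, $N\E\nu_j\le\ln2^{j+1}+2N2^{-j}$. It remains to use $1/N\le2^{-j}$.
\end{proof}

Let $T$ be the concatenation of the strings $s$ of all the chains of all the levels, separated by a new letter. Identify the row $u_0x$ with the position just after the prefix $x$ in the corresponding copy of $s$. Identify the column $xv_0$ with the position just before the suffix $x$ in its copy of $s$. Both identifications are injective. For a string $w$, let $M_w^{ij}$ be the set of its cuts that lie in $U_i\times V_j$. Finally, put
\[
k_j=\big\lceil\exp\big(2^{(j+1)/2}\Lambda_p\big)\big\rceil,\qquad\tau_j=\lceil16\log_2k_j\rceil,
\]
so that
\begin{equation}\label{eq:tau}
2^{j/2}\le\tau_j\le C2^{j/2}\Lambda_p .
\end{equation}

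\begin{lemma}\label{l:text}
If $i\le j$, then $M_w^{ij}$ is a match in $T$ with a $k_j$-free label.
\end{lemma}
\begin{proof}
The cuts in $M_w^{ij}$ are consecutive, by monotonicity of $\overline p$ and $\underline p$. Their rows lie in one chain and their columns lie in one chain. Moving the cut across a letter moves both positions one step to the right across that letter. So $M_w^{ij}$ is a match. If it is nonzero with label $y$, then $w=uyv$ with $uy\in U_i$ and $yv\in V_j$. Suppose that $y=y'z^ny''$ with $z\ne\epsilon$. Then
\[
\overline p(uy'z^n)\ge\overline p(uy)>2^{-j-1},\qquad \underline p(z^ny''v)\ge\underline p(yv)>2^{-j-1}.
\]
By \eqref{eq:Lambda}, $2^{-(j+1)/2}\ln n<\Lambda_p$, and hence $n<k_j$.
\end{proof}

\begin{lemma}\label{l:frequent}
Let $c_w=\sqrt{p_S(w)}$ and $X_{ij}=\sum_wc_wg_wM_w^{ij}$, where the $g_w$ are independent of $S$. Then
\[
\E\Big\|\sum_{i\le j}X_{ij}\Big\|\le C\sqrt{\Lambda_p}.
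\]
The same bound holds for the sum over $i<j$.
\end{lemma}
\begin{proof}
The two sums are treated identically, so we consider the first. We condition on $S$ and write $\E_g$ for the expectation over the Gaussian variables. Distinct strings have no common cut, so $X_{ij}$ is a $k_j$-series by Lemma~\ref{l:text}. Its mass is at most $1$, and $\col(X_{ij})\le\nu_j$.

Call $w$ \emph{$j$-heavy} if $c_w^2>2^{-\tau_j}$, and let $A_{ij}$ be the part of $X_{ij}$ that comes from the $j$-heavy strings. The rest is $\tau_j$-light, so Lemma~\ref{l:split} gives
\[
X_{ij}=A_{ij}+R_{ij}+Q_{ij}+F_{ij}.
\]
Let $A,R,Q,F$ be the sums of these four terms over all pairs $i\le j$.

\emph{1. The sums $F$ and $Q$.} We have $\E_g\|F_{ij}\|\le C2^{-\tau_j/20}$. Inequality~\eqref{eq:dec} and Lemma~\ref{l:product}, applied to $Q_{ij}^T$, give $\E_g\|Q_{ij}\|^2\le\nu_j+C2^{-\tau_j/20}$. By Lemma~\ref{l:nu} and \eqref{eq:tau},
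\[
\E\|F\|+\E\|Q\|\le C\sum_j(j+1)\Big(\sqrt{(j+3)2^{-j}}+2^{-\tau_j/40}\Big)\le C .
\]

\emph{2. The sum $R$.} Let $Y$ be either $A$ or $R$. Then $Y=\sum_wc_wg_wB_w$, where $B_w$ is a set of cuts of $w$, and so $\row(Y)\le1$. Terms with different values of $j$ use disjoint sets of columns. Hence \eqref{eq:dec} gives
\begin{equation}\label{eq:levels}
\E_g\|Y\|^2\le1+2\sum_j\sum_{i,i'\le j}\E_g\|Y_{ij}(Y'_{i'j})^T\| .
\end{equation}
For $Y=R$, Lemma~\ref{l:product} bounds the right-hand side by $1+C\sum_j(j+1)^22^{-\tau_j/20}\le C$.

\emph{3. The sum $A$.} Two strings can share a column of $V_j$ only if they lie in the same set $W_\beta$. Therefore
\[
A_{ij}(A'_{i'j})^T=\sum_\beta\ \sum_{\substack{w,w'\in W_\beta\\ j\text{-heavy}}}c_wc_{w'}g_wg'_{w'}\,M_w^{ij}(M_{w'}^{i'j})^T,
\]
where $\beta$ ranges over the chains of $V_j$. This is a combination of at most $4^{\tau_j}$ matches with $k_j$-free labels, and its coefficients have nonnegative mixed moments. The sum of the coefficients has the law of $\sum_\beta\mu_\beta g_\beta g'_\beta$, where $\mu_\beta$ is the $p_S$-probability of the $j$-heavy strings of $W_\beta$. We have $\mu_\beta\le\nu_j$ and $\sum_\beta\mu_\beta\le1$. Apply \eqref{eq:scalar} and \eqref{eq:bern} with $q=2\tau_j\ge\ln(4^{\tau_j}k_j)$ to obtain
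\[
\E_g\|A_{ij}(A'_{i'j})^T\|\le C\big(\sqrt{\tau_j\nu_j}+\tau_j\nu_j\big).
\]
By Lemma~\ref{l:nu} and \eqref{eq:tau}, $\tau_j\E\nu_j\le C\Lambda_p(j+3)2^{-j/2}$. Taking expectations in \eqref{eq:levels} and using $\Lambda_p\ge1$, we get
\[
\E\|A\|^2\le1+C\Lambda_p\sum_j(j+3)^32^{-j/4}\le C\Lambda_p.\qedhere
\]
\end{proof}

The main result follows by combining the rare and the frequent parts.

\begin{theorem}\label{th:main}
There is a universal constant $C$ with the following property. Let $p$ be any stochastic language, let $S$ be an i.i.d.\ sample of size $N$ from $p$, and let $U,V\subseteq\Sigma^*$. Then
\[
\E\|H_S^{U,V}-H_p^{U,V}\|\le C\sqrt{\frac{\Lambda_p}N},
\]
and for every $t>0$,
\[
\Pr\left[\|H_S^{U,V}-H_p^{U,V}\|>C\sqrt{\frac{\Lambda_p}N}+\sqrt{\frac{2t}N}\right]\le e^{-t}.
\]
\end{theorem}
\begin{proof}
We may assume that $U=V=\Sigma^*$ and $\Lambda_p<\infty$. By symmetrization,
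\[
\E\|H_S-H_p\|\le\frac2N\,\E\Big\|\sum_n\zeta_nH_{\xi_n}\Big\| .
\]
Divide the entries $(u,v)$ into four regions:
\begin{enumerate}
\item those with $\underline p(v)<1/N$;
\item those with $\overline p(u)<1/N\le\underline p(v)$;
\item the union of the sets $U_i\times V_j$ with $i\le j$;
\item the union of the sets $U_i\times V_j$ with $i>j$.
\end{enumerate}
By Lemma~\ref{l:rare}, the restriction of $\sum_n\zeta_nH_{\xi_n}$ to the first region has expected norm at most $\sqrt{2N}$. Reversing all strings exchanges rows and columns, so the same holds for the second region.

In the third region, replace $\zeta_n$ by $g_n$. As $g_n$ has the law of $\zeta_n|g_n|$, Jensen's inequality shows that this costs a factor of at most $\sqrt{\pi/2}$. Given $S$, the resulting matrix has the law of $\sqrt N\sum_{i\le j}X_{ij}$. Lemma~\ref{l:frequent} bounds its expected norm by $C\sqrt{N\Lambda_p}$. The fourth region is handled by the same lemma for the reversed language. This proves the bound in expectation.

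Changing one string of $S$ changes $\|H_S-H_p\|$ by at most $2/N$. By the bounded differences inequality \cite[Theorem 6.2]{BLM}, this norm exceeds its mean by more than $r$ with probability at most $e^{-Nr^2/2}$. Take $r=\sqrt{2t/N}$.
\end{proof}

By Proposition~\ref{p:Lambda}, Theorem~\ref{th:main} implies both \eqref{eq:dgh} and \eqref{eq:baseline} up to a constant factor in the deviation. It requires neither rationality nor a finite mean length. For instance, it gives $\E\|H_S-H_p\|\le C/\sqrt N$ for every distribution on the cube-free strings.

\subsection{Bounds for the Prefix and Factor Hankel Matrices}\label{s:variants}

For $0\le\eta<1$, the smoothed series of \cite{DGH} are
\[
\overline p_\eta(u)=\sum_y\eta^{|y|}p(uy),\qquad\widehat p_\eta(u)=\sum_{x,y}\eta^{|xy|}p(xuy).
\]
Let $H_{\overline p_\eta}$ and $H_{\widehat p_\eta}$ be their Hankel matrices, and let $\overline H_{\eta,S}$ and $\widehat H_{\eta,S}$ be the same matrices built from $p_S$.

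\begin{theorem}\label{th:variants}
Let $p$, $S$, $U$ and $V$ be as in Theorem~\ref{th:main}, and let $0\le\eta<1$ and $t>0$. Each of the following inequalities holds with probability at least $1-e^{-t}$:
\[
\|\overline H_{\eta,S}^{U,V}-H_{\overline p_\eta}^{U,V}\|\le\frac{C\sqrt{\Lambda_p^*}+\sqrt{2t}}{(1-\eta)\sqrt N},\qquad
\|\widehat H_{\eta,S}^{U,V}-H_{\widehat p_\eta}^{U,V}\|\le\frac{C\sqrt{\Lambda_p^*}+\sqrt{2t}}{(1-\eta)^2\sqrt N}.
\]
\end{theorem}
\begin{proof}
Let $\phi_{ab}(w)$ be $w$ without its first $a$ and last $b$ letters if $|w|\ge a+b$, and a new letter $\#\notin\Sigma$ otherwise. Let $p_{ab}$ be the law of $\phi_{ab}(\xi)$. For $n\ge2$, a factor $z^n$ of $\phi_{ab}(w)$ is a factor of $w$, so $\Lambda_{p_{ab}}\le\Lambda_p^*$. Since $U,V\subseteq\Sigma^*$,
\[
\widehat H_{\eta,S}^{U,V}-H_{\widehat p_\eta}^{U,V}=\sum_{a,b\ge0}\eta^{a+b}\big(H_{\phi_{ab}(S)}^{U,V}-H_{p_{ab}}^{U,V}\big).
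\]
By Theorem~\ref{th:main}, the expected norm of this sum is at most $C(1-\eta)^{-2}\sqrt{\Lambda_p^*/N}$. Changing one string of $S$ changes the norm by at most $2(1-\eta)^{-2}/N$, and the bounded differences inequality gives the second claim. For the first, keep only the terms with $a=0$.
\end{proof}

The corresponding bounds of \cite{DGH} are at least $\sqrt{2S_p^{(2)}t/N}$. For fixed $\eta$, Theorem~\ref{th:variants} thus replaces the mean length by $\Lambda_p^*$. It does not improve on \cite{DGH} when $p$ is fixed and $\eta$ tends to $1$.

\section{Tightness of the Bounds}\label{s:tight}

The row of $H_S-H_p$ indexed by $\epsilon$ is $p_S-p$. Together with the tail bound of Theorem~\ref{th:main}, this gives
\[
\frac{1-\sum_wp(w)^2}N\le\E\|H_S-H_p\|^2\le\frac{C\Lambda_p}N .
\]
So the order is exact for each individual target with bounded $\Lambda_p$, unless the target is nearly a point mass.

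We now show that the logarithm of the exponent is necessary, whatever the estimator. For a class $\mathcal P$ of stochastic languages, let
\[
\mathcal R_N(\mathcal P)=\inf_{\tilde H}\ \sup_{p\in\mathcal P}\E\|\tilde H(S)-H_p\|,
\]
where the infimum is over all estimators. The next lemma combines Fano's inequality with perturbations at a single frequency. This method is familiar from Toeplitz covariance estimation \cite{CRZ} and system identification \cite{TBPR}.

\begin{lemma}\label{l:lower}
Let $z\ne\epsilon$ and $\kappa\ge1$, and let $\mathcal P$ be the class of distributions on $\{\epsilon,z,\dots,z^\kappa\}$. Then
\[
\mathcal R_N(\mathcal P)\ge c\min\big\{1,\sqrt{\ln(\kappa+1)/N}\big\}.
\]
\end{lemma}
\begin{proof}
On $\{\epsilon,z\}$, the entry $H_p[\epsilon,\epsilon]$ is a Bernoulli parameter, whose minimax absolute error is at least $c/\sqrt N$. This settles the case $\kappa<18$.

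Otherwise, let $m=\lfloor\kappa/2\rfloor$ and $J=\lceil m/2\rceil-1\ge4$. Define $\gamma>0$ by $\gamma^2=\min\{1,\ln J/(2N)\}$. For $1\le j\le J$, let
\[
p_j(z^n)=\frac1m\Big(1+\gamma\cos\frac{2\pi jn}m\Big),\qquad m\le n<2m .
\]
Fix $j$ and let $\omega=e^{2\pi\mathrm ij/m}$. Define vectors by $x(z^a)=\omega^a$ for $0\le a<m$ and $y(z^b)=\omega^b$ for $0\le b<2m$, with all other coordinates zero. Each $n\in[m,2m)$ equals $a+b$ for exactly $m$ of these pairs $(a,b)$. So, for $l\ne j$,
\[
x^T(H_{p_j}-H_{p_l})y=m\sum_n(p_j-p_l)(z^n)\,\omega^n=m\gamma/2 .
\]
Since $\|x\|\,\|y\|=\sqrt2\,m$, the matrices $H_{p_j}$ are at mutual distance at least $\gamma/\sqrt8$.

The Kullback--Leibler divergence from $p_j$ to the uniform distribution on $\{z^m,\dots,z^{2m-1}\}$ is at most the $\chi^2$ divergence, which equals $\gamma^2/2$. By Fano's inequality, every test among the $J$ hypotheses has average error probability at least
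\[
1-\frac{N\gamma^2/2+\ln2}{\ln J}\ge\frac14 .
\]
Apply this to the test that selects the $H_{p_j}$ nearest to $\tilde H(S)$. We get $\mathcal R_N(\mathcal P)\ge\gamma/(8\sqrt8)$. As $\ln J\ge c\ln(\kappa+1)$, the lemma follows.
\end{proof}

\begin{theorem}\label{th:lower}
The following estimates hold up to universal constants, and $H_S$ attains both rates.
\begin{enumerate}
\item For every $\Lambda\ge1$, $\ \mathcal R_N(\{p:\Lambda_p\le\Lambda\})\asymp\min\{1,\sqrt{\Lambda/N}\}$.
\item Let $\mathcal L\subseteq\Sigma^*$ be closed under taking factors and contain a nonempty string. Let $\mathcal P_{\mathcal L}$ be the class of distributions on $\mathcal L$, and let $\kappa=\sup\{n:z^n\in\mathcal L\text{ for some }z\ne\epsilon\}\in[1,\infty]$. Then
\[
\mathcal R_N(\mathcal P_{\mathcal L})\asymp\min\big\{1,\sqrt{\ln(\kappa+1)/N}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:main}, Proposition~\ref{p:Lambda} and $\|H_S-H_p\|\le2$. For the first lower bound, use Lemma~\ref{l:lower} with $z$ a letter and $\kappa=\lfloor e^{\Lambda-1}\rfloor$. The distributions involved have $\Lambda_p\le\Lambda$, and $\ln(\kappa+1)\ge\max\{\Lambda-1,\ln2\}\ge c\Lambda$. For the second, apply the lemma to a power $z^\kappa\in\mathcal L$, or to powers of arbitrarily large exponent if $\kappa=\infty$.
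\end{proof}

The distributions in Lemma~\ref{l:lower} have finite support and are therefore rational. So Theorem~\ref{th:lower} remains true if only rational targets are allowed.

We have not optimized the constant of Theorem~\ref{th:main}, and for short strings the explicit inequality \eqref{eq:baseline} is the one to use. The ten benchmark problems of \cite{DGH} with $N=20000$ have $S_p^{(2)}\le13.4$. With $t=8.42$, inequality \eqref{eq:baseline} gives the bound $0.0293$ at confidence $95\%$ for all of them. The values reported in \cite{DGH} for \eqref{eq:dgh} range from $0.0588$ to $0.0853$.

\section{Conclusion}\label{s:conclusion}

The empirical Hankel matrix concentrates at the rate $1/\sqrt N$, uniformly in the length of the strings, unless a power of large exponent occurs both in a frequent prefix and in a frequent suffix. Such powers cost at most the square root of the logarithm of their exponent, and in the worst case no estimator does better. Any guarantee for spectral learning that is stated in terms of $\|H_S^{U,V}-H_p^{U,V}\|$ inherits this rate.

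Our bounds are optimal over the classes of Theorem~\ref{th:lower}, but we have not determined the order of the error for each individual $p$ with large $\Lambda_p$. Two other questions remain: to obtain a small explicit constant in Theorem~\ref{th:main}, and to find the sharp behaviour of the prefix and factor matrices as $\eta$ tends to $1$.

\end{document}
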